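# Few Environments or Small Summaries: The Limits of Invariant-Feature Subspace Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

To generalize across domains, a learner must find a predictor that ignores spurious features. For a linear Gaussian model with $d_c$ invariant and $d_s$ spurious features, Wang et al. (2022) give two algorithms. ISR-Mean compares one vector per environment and needs $d_s+1$ environments, while ISR-Cov compares one matrix per environment and needs two. We show that this trade-off is unavoidable. If each environment is summarized separately by $s\ge 3d+1$ smooth statistics, where $d=d_c+d_s$, then $\Theta(1+d_cd_s/s)$ generic environments are necessary and sufficient for the optimal invariant predictor. Our main result needs neither smoothness nor exact recovery. For $d_c\le d_s$ and up to $d_s/2$ environments, any classifier built from the exact means and $o(d_cd_s)$ bits of separate summaries can be forced to near-chance accuracy. This holds with infinite data, on well-conditioned models whose invariant predictor is almost perfect. In contrast, one message of $2d+1$ numbers, passed from one environment to another, determines the invariant predictor exactly.

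## 1 Introduction

Domain generalization seeks predictors that stay accurate in environments absent from training. Its theory often grants infinite data in each training environment and counts the environments needed to learn the *optimal invariant predictor*. In the linear Gaussian model of Rosenfeld et al. (2021), Invariant Risk Minimization (IRM; Arjovsky et al., 2019) needs $d_s+1$ of them. Wang et al. (2022) introduced Invariant-feature Subspace Recovery (ISR), which computes moments in each environment and then compares them. First moments match the count of IRM, and second moments reduce it to two.

The number two cannot be improved, but ISR-Cov pays for it by keeping a $d\times d$ matrix from each environment. When $d_c\approx d_s$, both algorithms collect about $d^2$ numbers in total. Could better statistics give few environments and vector-sized summaries at once? The question arises whenever environments are processed apart, as in one-shot federated learning or the merging of separately trained models.

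Counting parameters does not answer it. The invariant subspace has $d_cd_s$ degrees of freedom, but the predictor has only $d$. In fact, we give an algorithm, ISR-Relay, that finds the predictor from one message of $2d+1$ numbers without recovering the subspace. Its only extra power is that the second environment reads the message of the first.

In this work, we prove that without this power the predictor costs as much as the whole subspace. Theorem 1 shows this for arbitrary bit summaries and for any constant advantage over guessing, when $d_c\le d_s$. Theorem 2 shows it for smooth summaries and exact recovery, in all dimensions and for all variances. An algorithm called ISR-Sketch matches Theorem 2 up to a constant and Theorem 1 up to a logarithm.

| Algorithm | Numbers per environment | Environments |
|---|---|---|
| ISR-Mean | $O(d)$ | $d_s+1$ |
| ISR-Cov | $O(d^2)$ | $2$ |
| Any separate smooth summaries (Theorem 2) | $s$ | $\ge d_cd_s/(s+d_c)$ |
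| ISR-Sketch (Theorem 3) | $s\ge3d+1$ | $O(1+d_cd_s/s)$ |
| ISR-Relay, sequential (Theorem 4) | $2d+1$ | $2$ |

## 2 Related Work

**Environment Complexity.** Chen et al. (2022) obtain $O(\log d_s)$ environments by feature matching, and independently give a two-environment algorithm. Wang et al. (2023) extend ISR to several classes and to regression. The lower bounds of Rosenfeld et al. and Chen et al. concern particular objectives, such as IRM. Gu et al. (2025) and Zhou et al. (2026) give running-time barriers in other models, under hardness assumptions. Our bounds are unconditional and hold in the very model that ISR-Cov solves.

**Communication Lower Bounds.** The closest results are the $\Omega(d^2)$-bit bounds of Arjevani & Shamir (2015), for one-round quadratic optimization, and of Dagan et al. (2019), for approximate null vectors. Both hold even when the decoder owns one party's entire input. No such bound is true here, because ISR-Relay works in either direction. Separations between one-way and simultaneous communication are known for discrete problems (Bar-Yossef et al., 2002). To our knowledge, none was known for invariant prediction. Smooth real-valued messages were studied by Abelson (1980) and Luo & Tsitsiklis (1994).

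**Proof Techniques.** We borrow three ideas. The first is that a short message says little about a random query, as in the indexing argument of Arjevani & Shamir. The second is to remove short advice by a high moment and a union bound (Impagliazzo & Kabanets, 2010; Chung et al., 2020). The third is to perturb at a point of maximal rank (Flanders, 1962). The new steps are the hard model and its comparison with a pair of environments that fits no model.

## 3 Problem Setup

**Notations.** Let $d=d_c+d_s$ and $k=\min(d_c,d_s)$. Unmarked norms are Euclidean or spectral. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $C$ denotes absolute constants.

**Data Model.** The label $y$ is uniform on $\{\pm1\}$. Given $y$, environment $e\in[E]$ draws independent features
$$z_c\sim\mathcal N(y\mu_c,I_{d_c}),\qquad z_e\sim\mathcal N(y\mu_e,v_eI_{d_s}),$$
and shows $x=Az_c+Bz_e$, where $R=[A,B]$ is invertible. This is the model of Wang et al. (2022) with balanced classes, with $v_e=\sigma_e^2$, and with $\sigma_c$ absorbed into $A$.

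Write $R^{-\top}=[F,H]$. Then $A^\top F=I$, $B^\top H=I$, $A^\top H=0$, $B^\top F=0$ and $FA^\top+HB^\top=I$. Given $y$, the input has law $\mathcal N(ym_e,\Sigma_e)$, where
$$m_e=A\mu_c+B\mu_e,\quad \Sigma_e=AA^\top+v_eBB^\top,\quad \Sigma_e^{-1}=FF^\top+v_e^{-1}HH^\top.\tag{1}$$

For $\tau>1$, let $\mathcal M(\tau,L)$ be the class of models with $v_e=1$ for odd $e$, $v_e=\tau$ for even $e$, and
$$\|R\|,\|R^{-1}\|\le2,\qquad 1\le\|\mu_c\|\le L,\qquad \|\mu_e\|\le L\sqrt{d_s/k}.$$
For $d_c\le d_s$, these bounds put both kinds of means on the same scale per coordinate. ISR-Cov solves every model in this class.

**Optimal Invariant Predictors.** The target is $h^*(x)=2\langle w^*,x\rangle$ with $w^*=F\mu_c$. Its sign has error $\Phi(-\|\mu_c\|)$ in every environment.

**One-Shot Algorithms.** In a *one-shot algorithm*, each environment computes a summary $\phi_e(m_e,\Sigma_e)$ of its own exact distribution. A combiner receives the summaries and, free of charge, the exact means $m_1,\dots,m_E$. It outputs a classifier, which need not be linear. All maps are measurable and may use a shared random seed. The *size* is the total length of the summaries, in bits or in real coordinates.

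ISR-Cov is one-shot, since its final fit is determined by the moments. ISR-Mean becomes one-shot if each environment also sends its local classifier $w_e=\Sigma_e^{-1}m_e$. Indeed, for $d_s+1$ generic environments, $w^*$ is the only affine combination of the $w_e$ that is orthogonal to all $m_e-m_1$. Any rule that merges separately trained linear classifiers is also one-shot.

## 4 Lower Bounds

### 4.1 Arbitrary Bit Summaries

We describe the argument for two environments in four steps.

**I. Hide the Subspace.** We tilt the spurious subspace by a small multiple of a Gaussian matrix $Z=[Z_1,Z_2]$. A Wishart matrix masks the tilt. Together the two covariances determine $Z$, but the first is independent of $Z$ and the second reveals little about it.

**II. Hide the Invariant Mean.** The mean of environment $e$ encodes a private unit vector $u_e$ and the vector $\alpha a+Z_eu_e$. Here $a$ is the invariant signal and $\alpha$ is small. To remove $Z_eu_e$, the combiner needs both covariances in the direction $u_e$, which only one environment knows.

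**III. Leave the Model.** We replace $Z_2u_2$ by fresh noise, so that the environments no longer share an invariant mean. Short summaries may detect this change. However, the relevant KL divergence is only a small multiple of $k$.

**IV. Bound the Chance of Success.** After the change, a useful classifier appears with probability $e^{-\Omega(k)}$. This is small enough to survive the change of measure in step III.

**Near-Chance Accuracy.** The resulting failure occurs in a benign test environment, whose spurious features are pure noise. The proof is in Appendix A.1.

**Theorem 1 (Bit summaries).** *For every $\epsilon\in(0,1/4)$ and $\tau>1$ there are $c>0$ and $L<\infty$ with the following property. Let $k\ge L$ and $2\le E\le d_s/2$. For every one-shot algorithm of size at most $c\,k\,d_s$ bits, there is a model in $\mathcal M(\tau,L)$, with linearly independent $\mu_1,\dots,\mu_E$, such that:*

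*a) the optimal invariant predictor has error at most $\epsilon$ in every environment;*

*b) the algorithm's classifier has expected error at least $1/2-\epsilon$ in the environment with $\mu_{\rm test}=0$ and $v_{\rm test}=1$.*

For $d_c\le d_s$ the threshold is $\Omega(d_cd_s)$. The theorem also covers finite samples, since an environment can simulate a sample from its distribution.

### 4.2 Smooth Real Summaries

**Geometric Interpretation.** Tilting the spurious subspace by $K$ and the invariant one by $N$ changes $\Sigma_e$, to first order, only through $N+v_eK$. No single environment can tell the two tilts apart. Whatever one environment needs to know about $K$ must therefore be covered by the others, which do not know its mean.

**A Generic Lower Bound.** The next bound holds on every open set of models. The proof is in Appendix A.2.

**Theorem 2 (Smooth summaries).** *Fix any $v_1,\dots,v_E>0$. Suppose that, for each seed, $\phi_e$ is a continuously differentiable map into $\mathbb R^{s_e}$. Suppose the combiner returns $w^*$ almost surely, for almost every $(R,\mu_c,\mu_1,\dots,\mu_E)$ in a nonempty open set. Then*
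$$\sum_{e=1}^E s_e\ \ge\ d_c(d_s-E).$$
*In particular, if every $s_e\le s$, then $E\ge d_cd_s/(s+d_c)$.*

## 5 Algorithms

Let $\ell_e=\log\det\Sigma_e$. By (1), one scalar per environment reveals each variance ratio:
$$v_{e'}/v_e=\exp\big((\ell_{e'}-\ell_e)/d_s\big).\tag{2}$$

### 5.1 ISR-Sketch

ISR-Sketch combines the covariance differences of ISR-Cov with a randomized range finder (Halko et al., 2011). Let $E\le2k$ be even, and suppose the environments come in pairs $(e,e')$ with $v_e\ne v_{e'}$.

**I. Share the Probes.** Draw standard Gaussian vectors $g_1,\dots,g_k$ from the seed, and assign at most $\lceil2k/E\rceil$ to each pair.

**II. Summarize.** Environment $e$ sends $\ell_e$, together with $\Sigma_eg_i$ and $\Sigma_e^{-1}g_i$ for each of its probes. Environment 1 also sends $w_1=\Sigma_1^{-1}m_1$.

**III. Cancel One Block.** For each pair, set $\theta=v_{e'}/v_e$ if $d_c\le d_s$, and $\theta=1$ otherwise. Form the $d\times k$ matrices with columns
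$$U_i=(\theta\Sigma_e-\Sigma_{e'})g_i,\qquad V_i=(\theta\Sigma_{e'}^{-1}-\Sigma_e^{-1})g_i.$$

**IV. Project.** Let $P=V(U^\top V)^{-1}U^\top$. Return $Pw_1$ if $d_c\le d_s$, and $w_1-Pw_1$ otherwise.

**Optimal Environment Complexity.** With Theorem 2, the next result gives environment complexity $\Theta(1+d_cd_s/s)$ for all $s\ge3d+1$. For vector-sized summaries this is $\Theta(\min(d_c,d_s))$. Thus ISR-Mean is optimal up to a constant when $d_s=O(d_c)$, and can be improved when $d_c\ll d_s$. The proof is in Appendix A.3.

**Theorem 3 (ISR-Sketch).** *ISR-Sketch returns $w^*$ almost surely. Each summary has at most $(2\lceil2k/E\rceil+1)d+1$ coordinates, and the size is $4kd+d+E=O(d_cd_s)$. On $\mathcal M(\tau,L)$, rounding each coordinate to $O_{\tau,L}(\log(d/\delta))$ bits gives an output within $\delta$ of $w^*$ with probability at least $1-\delta$.*

### 5.2 ISR-Relay

**I. Send One Message.** Environment 1 sends $m_1$, $w_1$ and $\ell_1$ to environment 2.

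**II. Extrapolate.** Environment 2 computes $\tau=v_2/v_1$ from (2) and returns
$$\frac{\tau\,\Sigma_2^{-1}m_1-w_1}{\tau-1}.$$

**Geometric Interpretation.** The vectors $\Sigma_e^{-1}m_1$ lie on a line parametrized by $1/v_e$. Following the line to $1/v_e=0$ makes the spurious features infinitely noisy, which leaves $w^*$.

**Linear Communication.** When $d_c\approx d_s$, reading one message lowers the cost from order $d^2$ to order $d$. The proof is in Appendix A.4.

**Theorem 4 (ISR-Relay).** *If $v_1\ne v_2$, ISR-Relay returns $w^*$ from a message of $2d+1$ numbers. On $\mathcal M(\tau,L)$, a message of $O_{\tau,L}(d\log(d/\delta))$ bits gives an output within $\delta$ of $w^*$.*

## 6 Conclusion

When environments are summarized separately, reducing their number requires proportionally larger summaries, and one sequential message removes this cost. The real-valued trade-off is tight in all dimensions. The bit bound is tight up to a logarithm when $d_c=O(d_s)$. For $d_c\gg d_s$, we prove only $\Omega(d_s^2)$ bits, against an upper bound of $O(d_cd_s\log d)$. The bit bound also uses only two variance levels, and we leave open its extension to many well-separated levels.

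## Appendix A: Proof

We use the following standard facts. Here $G$ is an $m\times n$ standard Gaussian matrix with $m\le n$, and $G^+$ is its pseudoinverse.

- **(F1)** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.
- **(F2)** $\Pr[\chi^2_n\le(1-\beta)n]\le e^{-\beta^2n/4}$.
- **(F3)** With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt m+t$ of $\sqrt n$ (Davidson & Szarek, 2001).
- **(F4)** If $n-m\ge4$ and $t\ge1$, then $\Pr[\|G^+\|\ge et\sqrt n/(n-m+1)]\le t^{-(n-m)}$ (Halko et al., 2011, Proposition 10.4).
- **(F5)** If $m=n$, then $\Pr[\|G^{-1}\|\ge t]\le2.35\sqrt n/t$ (Sankar et al., 2006).

### A.1 Proof of Theorem 1

Let $S\subset\mathbb R^D$ have codimension $p$, and let the columns of $Q$ be any basis of $S^\perp$. For $W\succ0$, define
$$T_S(W)=WQ(Q^\top WQ)^{-1}Q^\top W=W^{1/2}\Pi W^{1/2},$$
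where $\Pi$ is the orthogonal projector onto $\mathrm{col}(W^{1/2}Q)$. Both $T_S(W)$ and $W-T_S(W)$ are positive semidefinite. The first has rank $p$, and the second has range $S$. For $K\in\mathbb R^{p\times(D-p)}$, let $S_K=\{(Kz,z):z\in\mathbb R^{D-p}\}$.

The first lemma says that a Wishart matrix masks the tilt $K$.

**Lemma 1.** *Let $W$ be a standard $D\times D$ Wishart matrix with $n\ge2D+8$ degrees of freedom. Let $\nu_K$ be the law of $\widetilde W=W-(1-1/\tau)T_{S_K}(W)$. Then $\mathrm{KL}(\nu_K\|\nu_0)\le C\tau^2n\|K\|_F^2$.*

*Proof.* Write $S=S_K$ and use an orthonormal basis adapted to $S^\perp\oplus S$. The change of variables from $W$ to $(W_{11},W_{12},W_{22}-W_{21}W_{11}^{-1}W_{12})$ preserves volume. The map $W\mapsto\widetilde W$ divides the first two variables by $\tau$ and fixes the third. It is therefore a bijection of the positive definite cone with constant Jacobian, and
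$$\det W=\tau^p\det\widetilde W,\qquad W=\widetilde W+(\tau-1)T_S(\widetilde W).$$
So $\nu_K$ has density proportional to
$$(\det\widetilde W)^{(n-D-1)/2}\exp\Big(-\tfrac12\operatorname{tr}\widetilde W-\tfrac{\tau-1}2\operatorname{tr}T_S(\widetilde W)\Big).$$
By rotation invariance, the normalizing constant does not depend on $K$.

Take $Q$ orthonormal, and write $S_0^\perp=\mathrm{col}(Q+Q')$ with the columns of $Q'$ in $S$. The nonzero singular values of both $Q'$ and $K$ are the tangents of the nonzero principal angles between $S^\perp$ and $S_0^\perp$. Hence $\|Q'\|_F=\|K\|_F$.

Let $M_t=\widetilde W^{1/2}(Q+tQ')$, let $\Pi_t$ project onto its columns, and put $\psi(t)=\operatorname{tr}(\widetilde W\Pi_t)$. The reflection that fixes $S^\perp$ and negates $S$ preserves $\nu_K$ and turns $\psi(t)$ into $\psi(-t)$. Therefore
$$\mathrm{KL}(\nu_K\|\nu_0)=\tfrac{\tau-1}2\,\mathbb E[\psi(1)-\psi(0)]=\tfrac{\tau-1}4\,\mathbb E[\psi(1)+\psi(-1)-2\psi(0)]\le\tfrac\tau4\,\mathbb E\sup_t|\psi''(t)|.$$

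Put $N=\dot MM^+$. Since $\ddot M=0$, differentiating $M^+=(M^\top M)^{-1}M^\top$ gives
$$\dot\Pi=(I-\Pi)N+N^\top(I-\Pi),\qquad \dot N=-N^2+NN^\top(I-\Pi).$$
So $\ddot\Pi$ has nuclear norm at most $8\|N\|_F^2$. All singular values of $Q+tQ'$ are at least 1, which gives $\|N\|_F^2\le\|\widetilde W\|\|\widetilde W^{-1}\|\|K\|_F^2$. Since $W/\tau\preceq\widetilde W\preceq W$,
$$|\psi''(t)|\le8\tau\|W\|^2\|W^{-1}\|\,\|K\|_F^2.$$
By (F3) and (F4), $\mathbb E\|W\|^4\le Cn^4$ and $\mathbb E\|W^{-1}\|^2\le Cn^{-2}$. Cauchy–Schwarz completes the proof. ∎

Next, let $u$ be uniform on the unit sphere $\mathbb S^{q-1}$, let $\xi\sim\mathcal N(0,I_p)$ be independent of it, and let $\pi$ be the law of $(u,\xi)$. For a set $\mathcal S$ of pairs and a $p\times q$ matrix $Z$, put
$$\rho_{\mathcal S}(Z)=\Pr_u[(u,Zu)\in\mathcal S].$$
The second lemma says that very few matrices make a rare set common.

**Lemma 2.** *Let $q\ge15$, $p\le5q$ and $0<\beta\le1/20$, and let $t$ be an integer with $1\le t\le\beta q/8$. Suppose $\mathcal S\subset\mathbb S^{q-1}\times\{z:\|z\|^2\le(1+\beta)p\}$ and $\pi(\mathcal S)\le e^{-2\beta p}$. Then, for standard Gaussian $Z$,*
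$$\mathbb E\,\rho_{\mathcal S}(Z)^t\le3e^{-\beta^2pt/4}.$$

*Proof.* Let $U$ have $t$ independent uniform unit columns, and put $V=ZU$ and $G=U^\top U$. The moment equals $\Pr[(U_i,V_i)\in\mathcal S\text{ for all }i]$. Given $U$, the rows of $V$ are independent with law $\mathcal N(0,G)$. So the density of $(U,V)$ relative to $\pi^{\otimes t}$ is
$$(\det G)^{-p/2}\exp\Big(\tfrac12\|V\|_F^2-\tfrac12\operatorname{tr}(VG^{-1}V^\top)\Big).\tag{3}$$
The trace has law $\chi^2_{pt}$. By (F2), it is below $(1-\beta)pt$ with probability at most $e^{-\beta^2pt/4}$.

By Gram–Schmidt, $\det G$ is a product of independent $\mathrm{Beta}(\frac{q-i}2,\frac i2)$ variables for $1\le i<t$. Let $r=\lfloor q/4\rfloor\ge p/25$. Then
$$\mathbb E(\det G)^{-r}=\prod_{i=1}^{t-1}\prod_{l=1}^r\Big(1+\frac i{q-i-2l}\Big)\le e^{4t^2r/q}\le e^{\beta tr/2},$$
because each denominator is at least $q/4$. By Markov's inequality, $\det G<e^{-\beta t}$ has probability at most $e^{-\beta pt/50}$.

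Outside these two events, (3) is at most $e^{3\beta pt/2}$ whenever all $t$ pairs lie in $\mathcal S$. The moment is therefore at most
$$e^{3\beta pt/2}\pi(\mathcal S)^t+e^{-\beta^2pt/4}+e^{-\beta pt/50}\le3e^{-\beta^2pt/4}.\qquad∎$$

*Proof of Theorem 1.* We prove b) with $1/2-5\epsilon$, which suffices after rescaling $\epsilon$. Choose $\Gamma\ge4$ with $\Phi(-\Gamma/4)\le\epsilon$, and put
$$\alpha=\frac{\epsilon}{12\Gamma},\qquad\beta=\frac{\epsilon^2}{96\Gamma^2}.$$
We then choose $\gamma\le1/20$ small, $\kappa\le\gamma$ small, $c$ small and $L$ large, in that order. All depend only on $\epsilon$ and $\tau$. Let
$$p=k,\qquad q=\lfloor d_s/4\rfloor,\qquad D=p+2q.$$
Then $p\le5q$ and $D\le7q$, and the size $s$ of the algorithm is at most $5cpq$.

**Reduction to two environments.** Take a two-environment model with dimensions $(p,2q)$ and variances $1,\tau$. Append $d_c-p$ invariant coordinates of mean zero and $d_s-2q\ge E$ spurious coordinates, all observed without mixing. Let environment $e$ copy environment 1 or 2 according to its parity. In the new spurious coordinates, give it the $e$-th unit vector as its mean. The $E$ spurious means are then linearly independent.

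The odd summaries together form one message $M_1$, and the even ones form one message $M_2$. Each depends on only one of the original environments. In the test environment, the new coordinates are independent noise. Averaging the classifier over them gives $h:\mathbb R^D\to[-1,1]$, and the error is $(1-\mathrm{adv})/2$, where $\mathrm{adv}=\mathbb E[yh(x)]$. We fix the seed until the last step, and extend the combiner arbitrarily to inputs on which it is undefined.

**The random model.** Draw independently:

- $a\sim\mathcal N(0,I_p)$, and $u_1,u_2$ uniform on $\mathbb S^{q-1}$;
- standard Gaussian matrices $Z_1,Z_2\in\mathbb R^{p\times q}$;
- $X=W/n$, where $W$ is standard $D\times D$ Wishart with $n=\lceil D/\gamma^2\rceil$ degrees of freedom.

Put $Z=[Z_1,Z_2]$, $K=\kappa Z/\sqrt q$, $S=S_K$ and $b_e=\alpha a+Z_eu_e$. The environments are
$$\Sigma_1=X,\qquad\Sigma_2=Y:=T_S(X)+\tau(X-T_S(X)),$$
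$$m_1=\frac\Gamma{\alpha\sqrt p}\Big(b_1,\frac{\sqrt q}\kappa u_1,0\Big),\qquad m_2=\frac\Gamma{\alpha\sqrt p}\Big(b_2,0,\frac{\sqrt q}\kappa u_2\Big).$$
Choose $A$ and $B$ of full column rank with $AA^\top=T_S(X)$ and $BB^\top=X-T_S(X)$. Then $RR^\top=X$ and $\mathrm{col}(B)=S$. Both means differ from $\bar m=\Gamma(a,0,0)/\sqrt p$ by an element of $S$. So (1) holds with a common $\mu_c$, and
$$A\mu_c=T_S(X)X^{-1}\bar m=XQ(Q^\top XQ)^{-1}Q^\top\bar m,\qquad Q=\begin{pmatrix}I\\-K^\top\end{pmatrix}.\tag{4}$$

Let $\mathcal G$ be the event that $\|X-I\|\le5\gamma$, $\|Z\|\le5\sqrt q$ and $\sqrt p/2\le\|a\|\le2\sqrt p$. By (F3), it has probability at least $1-\epsilon$ for large $L$. On $\mathcal G$, the matrix multiplying $\bar m$ in (4) is within $C\gamma$ of $\mathrm{diag}(I_p,0)$. Choose $\gamma$ so that
$$\|A\mu_c-\bar m\|\le\epsilon/2\quad\text{on }\mathcal G.\tag{5}$$
On $\mathcal G$ we then have
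$$\|R\|^2,\|R^{-1}\|^2\le\tfrac43,\qquad \Gamma/4\le\|\mu_c\|\le3\Gamma,\qquad \|\mu_e\|\le\frac{C\Gamma}{\alpha\kappa}\sqrt{q/p}.$$
So the padded model lies in $\mathcal M(\tau,L)$ and satisfies a).

**The success event.** If $\|X-I\|\le1/4$, draw $\zeta\sim\mathcal N(0,X-I/2)$, and otherwise draw $\zeta\sim\mathcal N(0,I/2)$. Given $X$, this draw is independent of everything else. Each of these laws is within KL divergence $D$ of $\mathcal N(0,I/2)$, so $I(X;\zeta)\le D$.

On $\mathcal G$, a test input has the law of $yA\mu_c+\zeta+\zeta'$, with independent $\zeta'\sim\mathcal N(0,I/2)$. Define
$$\Lambda(z)=\mathbb E_{y,\zeta'}\Big[y\,h\Big(\frac{y\Gamma}{\sqrt p}(z,0,0)+\zeta+\zeta'\Big)\Big],\qquad z\in\mathbb R^p.$$
This function is determined by $(h,\zeta)$, is odd, and is bounded by 1. By Pinsker's inequality, $m\mapsto\mathbb E h(m+\zeta')$ is 2-Lipschitz. Hence $\Lambda$ is $2\Gamma/\sqrt p$-Lipschitz, and (5) gives
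$$\mathrm{adv}\le\mathbb E_\zeta\Lambda(a)+\epsilon\quad\text{on }\mathcal G.\tag{6}$$
Let
$$\mathcal A=\{\Lambda(a)\ge\epsilon\ \text{ and }\ \|b_1-\alpha a\|^2\le(1+\beta)p\}.$$

We compare three experiments, using fresh independent $\xi_1,\xi_2\sim\mathcal N(0,I_p)$.

| Experiment | $b_1-\alpha a$ | $b_2-\alpha a$ |
|---|---|---|
| $\mathbb P$ (the true model) | $Z_1u_1$ | $Z_2u_2$ |
| $\mathbb P_1$ | $Z_1u_1$ | $\xi_2$ |
| $\mathbb P_0$ | $\xi_1$ | $\xi_2$ |

The same algorithm runs in all three. It computes $M_1$ from $(X,u_1,b_1)$, $M_2$ from $(Y,u_2,b_2)$, and $h$ from $(u_1,b_1,u_2,b_2,M_1,M_2)$.

**Bounding $\mathbb P_0(\mathcal A)$.** Under $\mathbb P_0$, let $\bar a=\alpha(b_1+b_2)/(1+2\alpha^2)$ be the posterior mean of $a$. It is centered Gaussian with covariance at most $2\alpha^2I$. So $\|\bar a\|\le3\alpha\sqrt p$ except with probability $e^{-p/2}$. In that case,
$$\Lambda(a)\le\Lambda(a-\bar a)+6\Gamma\alpha=\Lambda(a-\bar a)+\epsilon/2.$$
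The residual $a-\bar a$ is centered Gaussian with covariance at most $I$, and is independent of $(h,\zeta)$. Since $\Lambda$ is odd, $\Lambda(a-\bar a)$ has conditional mean zero. By (F1),
$$\mathbb P_0(\mathcal A)\le e^{-p/2}+e^{-\epsilon^2p/(32\Gamma^2)}\le2e^{-3\beta p}.\tag{7}$$

**Bounding $\mathbb P_1(\mathcal A)$.** Let $\omega=(a,X,\zeta,u_2,\xi_2)$, which is independent of $(Z,u_1,\xi_1)$. Under both $\mathbb P_0$ and $\mathbb P_1$, the message $M_2$ is the same function of $(\omega,Z)$.

For each possible message $j$, let $\mathcal S_{\omega,j}$ be the set of pairs $(u,z)$ for which $\mathcal A$ would hold if $u_1=u$, $b_1=\alpha a+z$ and $M_2=j$. This set does not depend on $Z$, and
$$\mathbb P_0(\mathcal A)=\mathbb E\,\pi(\mathcal S_{\omega,M_2}),\qquad\mathbb P_1(\mathcal A)=\mathbb E\,\rho_{\mathcal S_{\omega,M_2}}(Z_1).$$
Call $j$ *light* if $\pi(\mathcal S_{\omega,j})\le e^{-2\beta p}$. By (7) and Markov's inequality, $M_2$ is light except with probability $2e^{-\beta p}$.

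Take $t=\lfloor\beta q/8\rfloor\ge\beta q/16$. There are at most $e^s$ messages, so for each $\omega$, Lemma 2 gives
$$\mathbb E_Z\max_{j\text{ light}}\rho_{\mathcal S_{\omega,j}}(Z_1)\le\Big(\sum_{j\text{ light}}\mathbb E_Z\,\rho_{\mathcal S_{\omega,j}}(Z_1)^t\Big)^{1/t}\le3e^{s/t-\beta^2p/4}.$$
If $c\le\beta^3/640$, then $s/t\le\beta^2p/8$. For large $L$ we obtain
$$\mathbb P_1(\mathcal A)\le2e^{-\beta p}+3e^{-\beta^2p/8}\le e^{-\beta^2p/10}.\tag{8}$$

**Bounding $\mathbb P(\mathcal A)$.** Let $O=(a,u_1,Z_1,Y,M_1,\zeta)$. It is generated identically under $\mathbb P$ and $\mathbb P_1$, and $(O,Z_2)$ is independent of $u_2$. In both experiments, $\mathcal A$ is the same function of the triple $(O,u_2,b_2-\alpha a)$.

For each unit vector $u$, the vector $Z_2u$ is standard Gaussian. So the KL divergence of the triple's law under $\mathbb P$ from its law under $\mathbb P_1$ is
$$\Delta=\mathbb E_u\,I(Z_2u;O).$$
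For any orthonormal basis $o_1,\dots,o_q$, the vectors $Z_2o_i$ are independent. Hence $\sum_iI(Z_2o_i;O)\le I(Z_2;O)$. Averaging over a uniformly random basis gives $\Delta\le I(Z_2;O)/q$. By the chain rule and data processing,
$$I(Z_2;O)\le I(Z_2;Y\mid Z_1)+s+I(X;\zeta)\le I(Z;Y)+s+D.$$
Given $Z$, the matrix $nY/\tau$ has law $\nu_K$. Since $\mathbb E\|K\|_F^2=2\kappa^2p$, Lemma 1 yields
$$I(Z;Y)\le\mathbb E\,\mathrm{KL}(\nu_K\|\nu_0)\le C\tau^2\kappa^2\gamma^{-2}pq.$$
Data processing for the indicator of $\mathcal A$, together with (8), now gives
$$\mathbb P(\mathcal A)\le\frac{\Delta+\log2}{\log(1/\mathbb P_1(\mathcal A))}\le\frac{10}{\beta^2}\Big(\frac{C\tau^2\kappa^2}{\gamma^2}+5c+\frac8p\Big).$$
This is at most $\epsilon$ once $\kappa$ and $c$ are small and $L$ is large.

**Choosing one model.** For large $L$, we have $\|Z_1u_1\|^2\le(1+\beta)p$ except with probability $\epsilon$. Hence $\mathbb E\Lambda(a)\le3\epsilon$ under $\mathbb P$. By (6) and $\mathbb P(\mathcal G^c)\le\epsilon$,
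$$\mathbb E[\mathrm{adv}\cdot\mathbf 1_{\mathcal G}]\le5\epsilon.$$
This holds for every seed, and so also on average over seeds. Since $\mathbb P(\mathcal G)\ge1/2$, some model in $\mathcal G$ has expected advantage at most $10\epsilon$. Its expected error is at least $1/2-5\epsilon$. ∎

### A.2 Proof of Theorem 2

*Proof.* By Fubini's theorem, we may fix a seed that succeeds almost everywhere on the open set. Let $\Psi$ map the parameters to $(m_e,\phi_e(m_e,\Sigma_e))_{e\in[E]}$. By the constant rank theorem, we can shrink the open set to a box with $C^1$ coordinates $(\vartheta,\vartheta')$, in which $\Psi$ depends only on $\vartheta$ and $\ker D\Psi$ consists of the $\vartheta'$ directions. The vector $w^*$ is continuous and agrees almost everywhere with a function of $\vartheta$. It is therefore independent of $\vartheta'$, so
$$\ker D\Psi\subset\ker Dw^*.\tag{9}$$

Fix $R$ and $\mu_c$, and let $\mu=(\mu_1,\dots,\mu_E)$ range over a nonempty open slice of this set. For $K,N\in\mathbb R^{d_c\times d_s}$ and $z\in\mathbb R^{d_c}$, consider the direction
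$$\dot A=BN^\top,\qquad\dot B=AK,\qquad\dot\mu_c=-z,\qquad\dot\mu_e=-N^\top\mu_c.$$
Differentiating (1) gives
$$\dot m_e=A(K\mu_e-z),\qquad\dot\Sigma_e=A(N+v_eK)B^\top+B(N+v_eK)^\top A^\top.$$
Differentiating $A^\top w^*=\mu_c$ and using $B^\top w^*=0$ gives $A^\top\dot w^*=-z$.

When $\dot m_e=0$, the coordinates of $\dot\phi_e$ are inner products of $N+v_eK$ with $s_e$ matrices. These matrices depend continuously on $\mu_e$ and not on the other means. Let $\mathcal J_e$ be their span.

By (9), the conditions $K\mu_e=z$ and $N+v_eK\perp\mathcal J_e$, for all $e$, force $z=0$. By linear duality, for each $u\in\mathbb R^{d_c}$ there are $J_e\in\mathcal J_e$ and $u_e\in\mathbb R^{d_c}$ such that
$$u^\top z=\sum_e\langle J_e,N+v_eK\rangle-\sum_eu_e^\top(K\mu_e-z)$$
for all $(K,N,z)$. Comparing coefficients gives
$$\sum_eu_e=u,\qquad\sum_eJ_e=0,\qquad\sum_ev_eJ_e=\sum_eu_e\mu_e^\top.\tag{10}$$

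For $b\in\mathbb R^{d_s}$, let $\mathcal R(b)=\{xb^\top:x\in\mathbb R^{d_c}\}$. Put $\mathcal W_e=\sum_{f\ne e}(\mathcal J_f+\mathcal R(\mu_f))$, which does not depend on $\mu_e$. By (10),
$$u_e\mu_e^\top=\sum_{f\ne e}\big((v_f-v_e)J_f-u_f\mu_f^\top\big)\in\mathcal W_e.\tag{11}$$

Choose $\mu$ to maximize the integer $\sum_e\dim(\mathcal W_e+\mathcal R(\mu_e))$. Each term is lower semicontinuous, so each is constant near this $\mu$. We claim that, at this point, $u_eb^\top\in\mathcal W_e+\mathcal R(\mu_e)$ for every $b$.

Suppose not. Take a basis of that space made of elements of $\mathcal W_e$ and matrices $x_i\mu_e^\top$, and adjoin $u_eb^\top$. For small $t\ne0$, the family stays linearly independent when each $x_i\mu_e^\top$ is replaced by $x_i(\mu_e+tb)^\top$. The new family lies in $\mathcal W_e+\mathcal R(\mu_e+tb)$, by (11) and the identity
$$t\,u_eb^\top=u_e(\mu_e+tb)^\top-u_e\mu_e^\top.$$
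The dimension has increased, which is a contradiction.

Summing the claim over $e$ shows that every matrix $ub^\top$ lies in $\sum_e(\mathcal J_e+\mathcal R(\mu_e))$. These matrices span $\mathbb R^{d_c\times d_s}$, so $d_cd_s\le\sum_es_e+Ed_c$. ∎

### A.3 Proof of Theorem 3

*Proof.* Suppose $d_c\le d_s$. By (1),
$$U_i=(\theta-1)AA^\top g_i,\qquad V_i=(\theta-1)FF^\top g_i.$$
So $U=AU_0$ and $V=FV_0$, where the $k\times k$ matrices $U_0$ and $V_0$ are almost surely invertible. Then $U^\top V=U_0^\top V_0$ and $P=FA^\top$. Since $w_1=F\mu_c+H\mu_1/v_1$, we get $Pw_1=w^*$.

If $d_c>d_s$, the columns are nonzero multiples of $BB^\top g_i$ and $HH^\top g_i$. The same calculation gives $P=HB^\top=I-FA^\top$, and the output is again $w^*$. The sizes follow by counting, with $kd\le2d_cd_s$.

On $\mathcal M(\tau,L)$, each of $U_0$ and $V_0$ is a standard Gaussian matrix multiplied by a fixed matrix whose norm and inverse norm are $O_\tau(1)$. By (F3) and (F5), with probability at least $1-\delta$, all transmitted numbers and $\|(U^\top V)^{-1}\|$ are at most $\mathrm{poly}(d/\delta)$. The output is then $\mathrm{poly}(d/\delta)$-Lipschitz in the summaries, on a neighborhood of radius $1/\mathrm{poly}(d/\delta)$. Rounding to inverse polynomial precision changes it by at most $\delta$. ∎

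### A.4 Proof of Theorem 4

*Proof.* By (1), $\Sigma_e^{-1}m_1=w^*+H\mu_1/v_e$ for $e=1,2$. Since $\tau/v_2=1/v_1$,
$$\tau\Sigma_2^{-1}m_1-w_1=(\tau-1)w^*.$$
On $\mathcal M(\tau,L)$, all transmitted numbers are $O_{\tau,L}(d)$, and $\|\Sigma_2^{-1}\|\le4$. The denominator $\tau-1$ is a positive constant. Rounding to precision $\delta/\mathrm{poly}(d)$ therefore changes the output by at most $\delta$. ∎
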